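# FedLeave: Near-Optimal Accuracy Under Permanent Client Dropout in Smooth Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cached updates let a federated server represent clients that are absent. Their usual analysis needs these clients to return, yet many devices leave for good. We study how accurately the objective of the original population can then be optimized. We assume smooth losses, exact local computation, and that every client reports in each round from the first until it leaves. Our error bounds do not depend on data heterogeneity, and they cover every dropout schedule under both adversarial and random departures. For nonconvex losses, we determine the minimax gradient norm up to universal constants. For strongly convex losses with condition number at least 16, we determine the minimax distance to the optimum up to a factor $\mathcal O(\log N)$, where $N$ is the number of clients. The upper bounds are attained by FedLeave, which caches at most two vectors per client. The lower bounds are high-dimensional and take $N$ even, with $N\ge500$ in the nonconvex case. They allow arbitrary local computation, unlimited server storage, and messages of any length subexponential in the dimension.**

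***Index Terms*—Cached updates, client dropout, federated learning, lower bounds, partial participation.**

## I. Introduction

Federated learning trains one model on the data of many clients, and some of these clients disappear during training. A common remedy is to keep the latest update of every client on the server. MIFA and FedVARP follow this approach [2], [3]. FedALL, proposed by Zuo et al. [1], multiplies the cached updates by a decay coefficient. That work asks what cached updates are worth and how they are best used.

The question is sharpest when a client never returns, because the cache is then the only record of its data. Suppose that $N_t$ of the $N$ clients remain in round $t$. We call the dropout *adversarial* if the identities of the departing clients may depend on their data, and *random* otherwise.

Two responses are natural. The first is to discount or delete old updates, which introduces a bias that grows with data heterogeneity. The second is to keep them, although they become stale as the model moves. A client could also upload something richer before leaving, such as many local updates, a Hessian, or a distilled dataset. To judge these options, we need to know the best accuracy that any protocol can reach.

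In this article, we show that this accuracy is governed by

$$a_t=1-\frac{N_t}{N}\quad\text{(adversarial)},\qquad \nu_t=\frac1{N_t}-\frac1N\quad\text{(random)}.\tag{1}$$

Throughout, the losses are $L$-smooth, the initial optimality gap is at most $\Delta$, local computation is exact, and all clients report until they leave.

Our contributions are the following. *First*, for nonconvex losses, the minimax gradient norm is $\Theta(\sqrt{L\Delta/H})$. Here $H$ is the last round with $ta_t\le1$ under adversarial dropout, or with $t^2\nu_t\le1$ under random dropout. Our optimal method for random dropout deliberately ignores some clients that are still present. *Second*, for strongly convex losses with condition number $\kappa\ge16$, we characterize the minimax distance within a factor $\mathcal O(\log N)$, including its exact exponential rate. Up to this factor, training after $a_t$ or $\nu_t$ exceeds $1/\kappa$ brings no worst-case gain. *Third*, our lower bounds place no restriction on what clients compute. They need high dimension and even $N$, with $N\ge500$ for nonconvex losses. In this worst-case sense, no summary of subexponential length improves on two cached vectors per client by more than the stated factors.

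## II. Related Work

### A. Absent Clients

The guarantees for cached updates in [1], [2], [3] rely on repeated sampling or deteriorate with the length of absences. FedSteer addresses very stale updates by corrective projections [4]. Ruan et al. study how departures shift the objective [5]. Under arbitrary or adversarial unavailability, error floors proportional to data heterogeneity are known [6], [7]. These floors allow some clients never to be heard. We show that once every client has reported, the error can be bounded without any heterogeneity assumption. We are not aware of an earlier minimax characterization for this setting.

### B. Variance Reduction

Our nonconvex method uses the recursive estimator of SARAH and the normalized steps of SPIDER [8], [9]. Our strongly convex method builds on FedSplit [10]. Correcting the remaining clients by their past discrepancy from the population resembles MimiC [11] and augmented weighting for longitudinal dropout [12]. Reusing the same survivors in every round raises the dependence problem studied in adaptive data analysis [13]. We resolve it by concealing from the iterates which clients have left.

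### C. Lower Bounds

The multiround lower bounds of [14], [15] split a chain of coordinates among clients and restrict the form of local computation. We keep the split chain of [14] and remove that restriction by hiding each link among decoys. The argument draws on pointer chasing [16] and on the product structure of transcripts [17]. We also use smoothed maxima of linear functions [18] and gated nonconvex chains [19]. Hiding a mean under much larger client fluctuations is close to the construction of Peng et al. [20].

## III. Problem Setup and Proposed Algorithm

We first define the dropout models and the class of protocols. We then present the two versions of FedLeave.

### A. Problem Setup

The objective is $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$. Client $i$ has a lifetime $\tau_i\ge1$, and $S_t=\{i:\tau_i\ge t\}$ is the set of clients present in round $t$. A *schedule* is a sequence of integers

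$$N=N_1\ge N_2\ge\dots\ge N_T\ge1,$$

with $N_t=0$ and $\nu_t=\infty$ for $t>T$. We consider two models.

- **Adversarial dropout (A):** the lifetimes are arbitrary, subject to $|S_t|=N_t$.
- **Random dropout (R):** the lifetimes are independent of each other and of the losses, with $\Pr(\tau_i\ge t)=N_t/N$.

The set $S_t$ is known at the start of round $t$. Its members then send simultaneous messages of $B(d)$ bits each. A message may be any measurable function of the sender's loss, shared randomness, the sets observed so far, and all earlier messages. The server finally outputs a model $\hat w$. A protocol, specified for every $d$, is *admissible* if $\log B(d)=o(d)$. It may depend on the schedule and on the problem constants. Finite-precision FedAvg, MIFA, FedVARP, and FedALL are admissible with any number of local epochs.

We write $\operatorname{avg}_Sy=|S|^{-1}\sum_{i\in S}y_i$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

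A short example shows the difficulty with decay. Let $f_i(w)=\frac L2\|w\|^2+\langle c_i,w\rangle$ with $\sum_ic_i=0$, so that $w=0$ is optimal. If departed clients receive weight $\alpha<1$, the aggregate at $0$ is proportional to $(1-\alpha)\sum_{i\in S_t}c_i$. This quantity cannot be bounded in terms of $L$ and $\Delta$.

### B. FedLeave: Federated Learning With Clients That Leave

FedLeave-1 is designed for nonconvex losses. It runs for $H$ rounds, where

$$H=\max\{t\le T:ta_t\le1\}\ \text{ in (A)},\qquad H=\max\{t\le T:t^2\nu_t\le1\}\ \text{ in (R)}.\tag{2}$$

**Algorithm 1** FedLeave-1

*Server:*

1. Set $w_1=0$ and $\eta=\sqrt{\Delta/(LH)}$. Cache $y_i=\nabla f_i(0)$. Set $g_1=\nabla f(0)$ and $I_{i,1}=1$.
2. For $t=2,\dots,H$:
   - Broadcast $w_t=w_{t-1}-\eta g_{t-1}/\|g_{t-1}\|$, with $0/0=0$.
   - Set $g_t=g_{t-1}+\frac1N\sum_{i\in S_t}\frac{I_{i,t}}{\pi_{i,t}}(\nabla f_i(w_t)-y_i)$.
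   - Cache $y_i\leftarrow\nabla f_i(w_t)$ for every $i\in S_t$.
3. Output one of $w_1,\dots,w_H$ uniformly at random.

*Clients:* Return $\nabla f_i(w_t)$.

In (A), we take $I_{i,t}=\pi_{i,t}=1$, so $g_t$ is the MIFA average. In (R), $I_{i,t}$ indicates whether the server uses client $i$, and it is zero after departure. Let $h_t=1-N_t/N_{t-1}$. A present client is used with probability

$$1-h_t/2\ \text{ if }I_{i,t-1}=1,\qquad 1/H\ \text{ if }I_{i,t-1}=0,\tag{3}$$

with independent coins. The weight is $\pi_{i,t}=\Pr(I_{i,t}=1\mid I_{i,1},\dots,I_{i,t-1})$, which can be computed from the schedule. Under (3), a client that is missing from the estimator may always reappear. Inverse probability weighting therefore stays valid even though the iterates adapt to the sample.

FedLeave-2 is designed for $\mu$-strongly convex losses. Let $\kappa=L/\mu$, $\gamma=1/\sqrt{\mu L}$, and

$$R_i(z)=2\arg\min_x\Big\{f_i(x)+\frac{\|x-z\|^2}{2\gamma}\Big\}-z.$$

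**Algorithm 2** FedLeave-2

*Server:*

1. Set $w_1=0$ and $o=0$. Cache $m_i=y_i=-\gamma\nabla f_i(0)$.
2. For $t=2,3,\dots$:
   - If $a_t>1/\kappa$ in (A), or $1/|S_t|-1/N>1/\kappa$ in (R), output $\operatorname{avg}_{S_{t-1}}m+o$ and stop.
   - Set $o\leftarrow o+\operatorname{avg}_{S_{t-1}}y-\operatorname{avg}_{S_t}y$.
   - Broadcast $w_t=\operatorname{avg}_{S_t}m+o$ and cache the replies.

*Clients:* Return $m_i\leftarrow R_i(2w_t-m_i)$. Also return $y_i=w_t-\gamma\nabla f_i(w_t)$ in (A), or $y_i=m_i$ in (R).

The offset $o$ carries the contribution of all departed clients. FedLeave-2 does not need the schedule in advance.

## IV. Theoretical Analysis

We state the assumptions, the two minimax theorems, and their consequences for a constant dropout rate.

*Assumption 1 (Smoothness):* Every $\nabla f_i$ is $L$-Lipschitz.

*Assumption 2 (Initialization):* We have $f(0)-\inf f\le\Delta$ and $\max_i\|\nabla f_i(0)\|\le\Gamma$ for a known finite $\Gamma\ge\sqrt{2L\Delta}$.

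*Assumption 3 (Strong Convexity):* Every $f_i$ is $\mu$-strongly convex, and $\kappa\ge16$.

The constant $\Gamma$ affects only the message length. The *minimax error* is the infimum over admissible protocols of the worst expected error. The worst case is taken over all dimensions, all allowed losses, and, in (A), all allowed lifetimes. Our lower bounds hold even if the lifetimes are announced in advance.

### A. Nonconvex Losses

*Theorem 1 (Gradient Norm):* Under Assumptions 1 and 2, for every schedule and in both dropout models, FedLeave-1 satisfies

$$\mathbb E\|\nabla f(\hat w)\|\le C\sqrt{L\Delta/H}.$$

If $N\ge500$ is even, the minimax value of $\mathbb E\|\nabla f(\hat w)\|$ is at least $c\sqrt{L\Delta/H}$.

Thus the whole schedule is worth $H$ rounds of full participation, however long the last clients stay.

### B. Strongly Convex Losses

Let $w^*$ minimize $f$, and define

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \Omega_t=\begin{cases}\min\{1,\kappa a_{t+1}\}&\text{in (A)},\\ \min\{1,\kappa\nu_{t+1}\}&\text{in (R)}.\end{cases}$$

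*Theorem 2 (Distance to the Optimum):* Under Assumptions 1–3, let $\mathcal E$ be the minimax value of $\mathbb E\|\hat w-w^*\|/\sqrt{\Delta/\mu}$. For every schedule with $N$ even,

$$c\max_{t\ge1}\Omega_tq^t\le\mathcal E\le C(1-q)\sum_{t\ge1}\Omega_tq^t\qquad\text{in (A)},$$

$$c\max_{t\ge1}\Omega_tq^{2t}\le\mathcal E^2\le C(1-q^2)\sum_{t\ge1}\Omega_tq^{2t}\qquad\text{in (R)}.$$

FedLeave-2 attains the upper bounds for every $N$. In each line, the two sides differ by a factor $\mathcal O(\log N)$.

The upper bounds are proved in Appendix I and the lower bounds in Appendix II.

When $N_t=N$ for all $t\le T$, the theorems give the errors $\Theta(\sqrt{L\Delta/T})$ and $\Theta(q^T\sqrt{\Delta/\mu})$. These classical rates are therefore optimal among all admissible protocols, for the stated values of $N$.

### C. Constant Dropout Rate

*Corollary 1:* Let $N_t=\lfloor N(1-h)^{t-1}\rfloor$ with $1/N\le h\le1/2$. Under the conditions of Theorems 1 and 2, the minimax errors are those in Table I, up to universal constants.

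TABLE I: MINIMAX ERROR AT DROPOUT RATE $h$

| Error | Adversarial | Random |
|---|---|---|
| Gradient norm, divided by $\sqrt{L\Delta}$ | $h^{1/4}$ | $(h/N)^{1/6}$ if $Nh^2\le1$, and $\sqrt{h/\log(2Nh^2)}$ otherwise |
| Distance, divided by $\sqrt{\Delta/\mu}$ | $\min\{1,h\kappa^{3/2}\}$ | $\min\{1,h\kappa^{3/2}/N\}^{1/2}$, provided $h\le\kappa^{-1/2}$ |

*Proof:* For $1\le t<T$, we have $a_{t+1}\asymp\min\{1,ht\}$ and $\nu_{t+1}\asymp((1-h)^{-t}-1)/N$. Solving (2) gives the first row. For the second row, take $t=\lceil\sqrt\kappa\rceil$ in the lower bounds. In the upper bounds, use $\sum_ttq^t\le C\kappa$ and, for $h\le\kappa^{-1/2}$, $\sum_t((1-h)^{-t}-1)q^{2t}\le Ch\kappa$. The terms with $t\ge T$ obey the same estimates because $(1-h)^{-T}>N$. $\square$

## V. Concluding Remarks

We characterized the accuracy that remains attainable when clients leave permanently. For smooth losses, it is set by how far optimization progresses before $a_t$ or $\nu_t$ becomes large. At most two cached vectors per client attain it, up to constants in the nonconvex case and up to $\mathcal O(\log N)$ in the strongly convex case.

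The logarithmic gap for general schedules remains open. The lower bounds use nonquadratic losses in high dimension, and richer summaries can help on structured problems. Our upper bounds do not cover gradient noise or additional sampling among the remaining clients. The study is theoretical and includes no experiments.

## Appendix I: Upper Bounds

We analyze real-valued messages. Their norms, and the weights with which they enter the recursions below, are bounded independently of $d$. Rounding each coordinate to a sufficiently small multiple of $d^{-1/2}$ thus adds an arbitrarily small term to these recursions. This takes $\mathcal O(d\log d)$ bits for fixed problem constants, so both algorithms are admissible.

### A. Upper Bound in Theorem 1

Let $e_t=g_t-\nabla f(w_t)$, and define $w_{H+1}$ by one more step. Smoothness gives

$$f(w_{t+1})\le f(w_t)-\eta\|\nabla f(w_t)\|+2\eta\|e_t\|+L\eta^2/2.$$

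Summing over $t\le H$, it suffices to prove $\mathbb E\|e_t\|\le CL\eta$.

In (A), each cached gradient was computed within distance $H\eta$ of $w_t$. Hence $\|e_t\|\le a_HLH\eta\le L\eta$.

In (R), let $\mathcal F_t$ be generated by the indicators $I_{i,s}$ with $s\le t$. The iterate $w_t$ is $\mathcal F_{t-1}$-measurable. The indicator sequences of different clients are independent. Given $\mathcal F_{t-1}$, the $I_{i,t}$ are therefore independent Bernoulli variables with means $\pi_{i,t}$. So $e_t$ is a martingale with $e_1=0$, and

$$\mathbb E\|e_t\|^2\le\frac{L^2\eta^2}{N}\sum_{s=2}^H\mathbb E[1/\pi_{1,s}-1].\tag{4}$$

If a client was last used in round $r-1$, its history up to that round says only that $\tau_i\ge r-1$. There are two cases.

If $I_{1,s-1}=1$, then $\pi_{1,s}=(1-h_s)(1-h_s/2)$. Thus

$$1/\pi_{1,s}-1\le3h_s/(1-h_s)\le3N\nu_H.$$

Otherwise, let the current run of zeros start in round $r<s$. A run starts there with conditional probability at most $3h_r/2$. By (3),

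$$\pi_{1,s}\ge\frac{(N_s/N_{r-1})(h_r/2)(1-1/H)^{s-r-1}/H}{3h_r/2}\ge\frac{N_H}{3eHN}.$$

This case has probability at most $1-\prod_{r=2}^H(1-h_r)^2\le2(1-N_H/N)$.

Together, the two cases give $\mathbb E[1/\pi_{1,s}-1]\le(3+6eH)N\nu_H\le20HN\nu_H$. By (2) and (4), $\mathbb E\|e_t\|^2\le20L^2\eta^2$. $\square$

### B. Upper Bounds in Theorem 2

For an $L$-smooth, $\mu$-strongly convex loss and $\gamma=1/\sqrt{\mu L}$, the map $R_i$ is $q$-Lipschitz [21]. Put $m_i^*=w^*-\gamma\nabla f_i(w^*)$, so that $R_i(2w^*-m_i^*)=m_i^*$. Let $m_i^t,y_i^t,o_t$ be the values after round $t$, and define

$$e_i^t=m_i^t-m_i^*,\qquad b_t=\operatorname{avg}_{S_t}m^*+o_t-w^*,\qquad \|e\|_S^2=\frac1{|S|}\sum_{i\in S}\|e_i\|^2.$$

Then $b_1=0$, and

$$b_{t+1}-b_t=(\operatorname{avg}_{S_t}-\operatorname{avg}_{S_{t+1}})(y^t-m^*),\qquad w_{t+1}-w^*=\operatorname{avg}_{S_{t+1}}e^t+b_{t+1}.\tag{5}$$

The map $(e_i)\mapsto(2\operatorname{avg}_Se-e_i)$ preserves $\|\cdot\|_S$. Therefore

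$$\|e^{t+1}\|_{S_{t+1}}\le q\big(\|e^t\|_{S_{t+1}}+2\|b_{t+1}\|\big).\tag{6}$$

Smoothness and convexity give $\frac1N\sum_i\|\nabla f_i(w^*)-\nabla f_i(0)\|^2\le2L\Delta$, and strong convexity gives $\|w^*\|^2\le2\Delta/\mu$. The cross term in $\|e_i^1\|^2$ is nonpositive by monotonicity. Hence $\|e^1\|_{S_1}\le\rho_0:=2\sqrt{\Delta/\mu}$.

Let $t_*$ be the last executed round. The output error is at most $\|e^{t_*}\|_{S_{t_*}}+\|b_{t_*}\|$. We use $q\ge3/5$ and $2q/(1-q)\le\sqrt\kappa$ below.

*Adversarial dropout.* For $t\le t_*$, we have $N_t\ge15N/16$. Let

$$E_t^2=\frac1N\sum_{i\in S_t}\|e_i^t\|^2,\qquad \beta_t=\sum_{s<t}\|b_{s+1}-b_s\|,\qquad\delta_t=a_{t+1}-a_t.$$

By (6), $E_{t+1}\le q(E_t+2\beta_{t+1})$, so $E_t\le q^{t-1}\rho_0+\sqrt\kappa\beta_t$. Then (5) gives $\|w_t-w^*\|\le C(q^t\rho_0+\sqrt\kappa\beta_t)$, which also holds for $t=1$.

In the first identity of (5), the common term $w_t-w^*$ cancels. Thus $\|b_{t+1}-b_t\|\le4\delta_t\gamma L\|w_t-w^*\|$. Since $\gamma L=\sqrt\kappa$,

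$$\sqrt\kappa\beta_{t+1}\le(1+C\kappa\delta_t)\sqrt\kappa\beta_t+C\kappa\delta_tq^t\rho_0.$$

As $\sum_{t<t_*}\kappa\delta_t\le1$, the output error is at most $C\rho_0(q^{t_*}+\sum_{t<t_*}\kappa\delta_tq^t)$. Now $\kappa\delta_t=\Omega_t-\Omega_{t-1}$ for $t<t_*$, while $\Omega_0=0$ and $\Omega_{t_*}=1$. Each of the two terms in parentheses is therefore at most

$$\sum_{t\ge1}(\Omega_t-\Omega_{t-1})q^t=(1-q)\sum_{t\ge1}\Omega_tq^t.\tag{7}$$

*Random dropout.* Condition on all sizes $n_t=|S_t|$, and let $\delta_t=1/n_{t+1}-1/n_t$. Given the past, $S_{t+1}$ is a uniform subset of $S_t$. Define $E_t^2=\mathbb E\|e^t\|_{S_t}^2$ and $\beta_t^2=\mathbb E\|b_t\|^2$.

By (5), $b_t$ is a martingale, so $\beta_t$ is nondecreasing. The variance formula for sampling without replacement gives $\beta_{t+1}^2\le\beta_t^2+2\delta_tE_t^2$. Also $\mathbb E\|e^t\|^2_{S_{t+1}}=E_t^2$, so (6) and Minkowski's inequality again give $E_t\le q^{t-1}\rho_0+\sqrt\kappa\beta_t$. Hence

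$$\beta_{t+1}^2\le(1+4\kappa\delta_t)\beta_t^2+4\delta_tq^{2t-2}\rho_0^2.$$

As in (7), the conditional mean squared error is at most $C\rho_0^2(1-q^2)\sum_t\hat\Omega_tq^{2t}$, where

$$\hat\Omega_t=\min\Big\{1,\kappa\Big(\frac1{n_{t+1}}-\frac1N\Big)\Big\}\le\frac{2\kappa}{N}\cdot\frac{N-n_{t+1}}{n_{t+1}+1}.$$

For $n\sim\mathrm{Bin}(N,s)$, the identity $\frac{N-n}{n+1}\binom Nn=\binom N{n+1}$ gives $\mathbb E\frac{N-n}{n+1}\le\frac{1-s}s$. Thus $\mathbb E\hat\Omega_t\le2\Omega_t$, which proves the bound.

*Ratio of the bounds.* Every nonzero $\Omega_t$ is at least $N^{-2}$. Hence the sum of $(\Omega_t-\Omega_{t-1})/\Omega_t$ over these $t$ is at most $1+2\ln N$. Applying this to (7), with $q$ or $q^2$, gives the factor $\mathcal O(\log N)$. $\square$

## Appendix II: Lower Bounds

The hard instances contain a chain of links held alternately by two halves of the population. A client cannot recognize its next link among decoys until the preceding link has been announced. The last link carries a vector that determines the solution, and the clients needed to recover it have left by then.

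All parameters other than the dimension are fixed, and $o(1)$ refers to $d\to\infty$. We condition on the protocol's randomness. We also extend the protocol arbitrarily to losses outside the class, which will occur with probability $o(1)$.

### A. Decoys Delay Disclosure

Let $\theta=(\theta_{i,j})$, for $i\le N$ and $j\le K$, be random vectors, some of which may be empty. We call $\theta_{i,j}$ the *entry* of client $i$ at level $j$. For $j\ge2$, the client receives a list $\mathcal L_{i,j}$ of length $n$. It contains $\theta_{i,j}$ at a uniform position and $n-1$ *decoys* drawn from the marginal law of $\theta_{i,j}$. All positions and decoys are independent of each other and of $\theta$. The list $\mathcal L_{i,1}$ contains only $\theta_{i,1}$.

Let $W_{i,s}$ consist of $\theta_{i,\le s}$ and the entries of all clients at levels below $s$.

*Lemma 1 (Delayed Disclosure):* Suppose that for all $i$ and $s\ge1$, the entries $\theta_{i,j}$ with $j>s$ and the variable $W_{i,s}$ are mutually independent. Fix the lifetimes and a deterministic protocol with $B$-bit messages and transcript $\Pi$. Then the law of $(\theta,\Pi)$ is within total variation distance $NT\sqrt{NB/n}$ of a law under which $\Pi$ depends on $\theta$ only through

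$$V=(\theta_{i,j})_{j\le\tau_i}.$$

The marginal of $\theta$ is the same under both laws.

*Proof:* Fix a possible transcript. Let $\phi_{i,s}$ be the probability, given the entries of client $i$, that it sends the prescribed messages in rounds $1,\dots,s$ when shown the preceding parts of this transcript. Put $\phi_{i,0}=1$. Define two probability kernels for its message in round $s$:

$$k_{i,s}=\frac{\phi_{i,s}}{\phi_{i,s-1}},\qquad \tilde k_{i,s}=\frac{\mathbb E[\phi_{i,s}\mid\theta_{i,\le s}]}{\mathbb E[\phi_{i,s-1}\mid\theta_{i,\le s}]}.$$

If a denominator vanishes, use the uniform kernel.

Given $\theta$, different clients have independent lists. So the true law $P$ is generated by the kernels $k_{i,s}$, $s\le\tau_i$. Let $Q$ be generated by the kernels $\tilde k_{i,s}$, which depend on $\theta$ only through $V$. Let $P_i$ use $k$ for client $i$ and $\tilde k$ for all others.

On the support of $Q$, put $\lambda_i=\prod_sk_{i,s}/\tilde k_{i,s}$. Then

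$$\mathrm{TV}(P,Q)=\mathbb E_Q\Big(1-\prod_i\lambda_i\Big)_+\le\sum_i\mathbb E_Q(1-\lambda_i)_+=\sum_i\mathrm{TV}(P_i,Q).\tag{8}$$

We now work under $P_i$. Client $i$ runs the real protocol on its lists, and the other clients sample from their kernels. Their kernels before round $s$ depend on $\theta$ only through $W_{i,s}$. Since $\theta_{i,>s}$ is independent of $W_{i,s}$, the message $M_{i,s}$ has conditional law $\tilde k_{i,s}$ given $(\Pi_{<s},W_{i,s})$. Given $\theta_{i,>s}$ as well, its law is $k_{i,s}$. The chain rule gives

$$\mathrm{KL}(P_i\|Q)=\sum_{s\le\tau_i}I(\theta_{i,>s};M_{i,s}\mid\Pi_{<s},W_{i,s})\le\sum_{s\le\tau_i}I(\theta_{i,>s};Y_s\mid W_{i,s}),$$

where $Y_s=(\Pi_{<s},M_{i,s})$ has entropy at most $NTB$.

Given $W_{i,s}$, all members of the lists $\mathcal L_{i,j}$ with $j>s$ are independent. The vector of true positions is uniform and independent of these lists and $Y_s$. The $n$ cyclic shifts of any position vector select $n$ disjoint, independent groups of list members. The mutual informations of these groups with $Y_s$ sum to at most $NTB$. Averaging over positions gives

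$$I(\theta_{i,>s};Y_s\mid W_{i,s})\le NTB/n.$$

Pinsker's inequality and (8) complete the proof. $\square$

### B. The Chain and the Hidden Mean

Fix $t\le T$ with $N_{t+1}<N$, and fix $K\ge t+1$. Write $a=a_{t+1}$ and $\nu=\nu_{t+1}$. The model is $w=(x_1,\dots,x_K,v)$, where each block lies in $\mathbb R^D$ and $d=(K+1)D$. Take $n=dB(d)$.

Let $u_1$ be a fixed unit vector, and let $u_2,\dots,u_K$ be independent uniform unit vectors. Split the clients into two equal halves. The first half owns the levels with the same parity as $K$, and the second half owns the rest. Every owner of a level $j<K$ has the entry $(u_j,u_{j+1})$.

At level $K$, a set of *holders* in the first half has entries $(u_K,G_i)$. All other entries are empty. Let $\omega$ be the fraction of clients that are holders, and draw $\bar g\sim\mathcal N(0,I/D)$ independently.

- In (A), fix any allowed lifetimes. The holders are $\min\{aN,N/2\}$ clients with $\tau_i\le t$, placed in the first half. Thus $\omega\ge a/2$. Set $G_i=\bar g/\omega$.
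- In (R), the whole first half are holders, so $\omega=1/2$. Set $G_i=2\bar g+\sqrt{2/\nu}\,(z_i-\bar z)$. Here the $z_i\sim\mathcal N(0,I/D)$ are independent, and $\bar z$ is their average over the holders.

In both cases, $\frac1N\sum_iG_i=\bar g$.

There are $\mathcal O(n)$ random vectors, and $\log n=o(D)$. By concentration and a union bound, the following holds with probability $1-o(1)$. Any two independent vectors among them have inner product $o(1)$, and each squared norm is within $o(1)$ of its mean. We call such a draw *regular*.

*Lemma 2 (Hidden Mean):* Suppose that each $f_i$ is determined by the lists of client $i$. For every admissible protocol, the last block $\hat v$ of the output satisfies

$$\Pr\big(\operatorname{dist}(\bar g,\operatorname{span}\hat v)\ge1/2\big)\ge1/4-o(1).$$

*Proof:* A client never owns two consecutive levels, so its entries are independent. For $s<K$, the variable $W_{i,s}$ involves only $u_1,\dots,u_s$, together with $u_{s+1}$ if $i$ owns level $s$. The later entries of $i$ involve none of these vectors. Lemma 1 therefore applies conditionally on the lifetimes. At a cost of $o(1)$, we may assume that $\hat v$ is independent of $\bar g$ given $V$.

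In (A), $V$ is independent of $\bar g$.

In (R), a binomial variable with an integer mean has that mean as a median [22]. So $|S_{t+1}|\le N_{t+1}$ with probability at least $1/2$. By symmetry of the halves, with probability at least $1/4$ the number $k$ of holders with $\tau_i\ge K$ is at most $N_{t+1}/2$. If $k=0$, then $V$ is independent of $\bar g$. Otherwise, the average of the $k$ visible vectors $G_i$ is sufficient for $\bar g$. It equals $2\bar g$ plus independent Gaussian noise with covariance

$$\frac2\nu\Big(\frac1k-\frac2N\Big)\frac ID\succeq\frac{4I}D.$$

In all these cases, $\bar g$ given $V$ is Gaussian with covariance $\sigma^2I/D$ for some $\sigma^2\ge1/2$. Its projection orthogonal to $\hat v$ and to the conditional mean has squared norm at least $1/2-o(1)$, with probability $1-o(1)$. $\square$

It remains to construct losses for which, on regular draws, the event of Lemma 2 forces a large error. Averaging over the draws then yields a fixed instance with a large expected error.

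### C. Lower Bound in Theorem 1

Take $t=H$. By (2), $a\ge1/(t+1)$ in (A) and $\nu\ge1/(t+1)^2$ in (R), including when $H=T$.

Set $r_j=1$ for $j\le t$ and $r_j=2^{j-t}$ for $j>t$. Let $K$ be the first index with $r_K\ge t+1$. Then $\sum_{j\le K}r_j\le Ct$. Since $\omega\ge1/N$ and $\nu\ge1/N^2$, every listed vector $G$ in a regular draw satisfies

$$\|G\|\le3\min\{r_K,N\}.\tag{9}$$

Let $b(y)=\cos^2(\pi\|y\|/2)$ for $\|y\|\le1$, and $b(y)=0$ otherwise. Its gradient is Lipschitz and has norm at most $\pi/2$. Define a gate, a pull, and a soft projection:

$$A(y,u)=b(2(y-u)),\qquad U(y,u)=b((y-u)/4),\qquad \chi(v)=\frac v{\sqrt{1+\|v\|^2/r_K^2}}.$$

We have $\|\chi(v)\|\le\min\{\|v\|,r_K\}$. The Jacobian of $\chi$ has norm at most one and is $(C/r_K)$-Lipschitz. With $y_j=x_j/r_j$, let

$$\begin{aligned}f_i(w)={}&\frac{\|v\|^2}2+\sum_{j\le K}r_j(\|y_j\|-1)_+^2-\frac12U(y_1,u_1)\\&-\sum_{j<K}\sum_{(u,u')\in\mathcal L_{i,j}}r_{j+1}A(y_j,u)U(y_{j+1},u')\\&+\frac1{100}\sum_{(u,G)\in\mathcal L_{i,K}}A(y_K,u)\langle G,\chi(v)\rangle.\end{aligned}$$

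Empty entries contribute nothing.

*Smoothness and gap.* In a regular draw, distinct gate centers at one level are more than one apart. Their gates therefore have disjoint supports. The links of a client act on disjoint pairs of blocks. By $r_{j+1}\le2r_j$ and (9), each $f_i$ is $C$-smooth.

In the average $f$, a true link has weight $1/2$ and a decoy has weight $1/N$. Wherever the last term is nonzero, it equals $\frac1{100}A(y_K,u)\langle\tilde G,\chi(v)\rangle$. Here $\tilde G=\bar g$ for the true gate and $\tilde G=G/N$ for a decoy, so $\|\tilde G\|\le3$. Hence $f(0)-\inf f\le Ct$. All gates vanish near the origin, so $\nabla f_i(0)=\nabla f(0)$ for every $i$.

*Points with small gradient.* Suppose that $\|\nabla f(w)\|\le1/800$. The $v$-block of the gradient gives $\|v\|\le0.04$. We prove by induction that $\|y_j-u_j\|\le1/4$, which implies $A(y_j,u_j)\ge1/2$.

By the induction hypothesis, the only pull on $y_j$ is toward $u_j$. Its weight is at least $r_j/4$, and this also holds for $j=1$. Suppose that $s=\|y_j-u_j\|>1/4$, and differentiate in $x_j$ along $(y_j-u_j)/s$.

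- The term $r_j(\|y_j\|-1)_+^2$ contributes at least $2(\|y_j\|-1)_+^2/s$. This is nonnegative, and at least $2/3$ when $s\ge3$.
- The pull contributes a nonnegative amount. When $s\le3$, it is at least $\frac14\cdot\frac\pi8\sin\frac\pi{16}>0.019$.
- For $j<K$, the true outgoing link contributes a nonnegative amount. A decoy contributes at least $-2\pi/N>-0.013$.
- For $j=K$, the last term contributes at least $-\frac{3\pi}{100}\|v\|>-0.004$.

The derivative exceeds $0.006$, a contradiction. This completes the induction.

The true gate at level $K$ is thus at least $1/2$. The component of $\nabla_vf$ orthogonal to $v$ consequently has norm at least

$$\frac1{200}\cdot\frac{\operatorname{dist}(\bar g,\operatorname{span}v)}{\sqrt{1+0.04^2}}.$$

This forces $\operatorname{dist}(\bar g,\operatorname{span}v)<1/2$. By Lemma 2, the draw is regular and $\|\nabla f(\hat w)\|>1/800$ with probability at least $1/4-o(1)$.

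*Scaling.* Let $C_1$ be a universal constant such that the smoothness is at most $C_1$ and the gap is at most $C_1t$. Replace $f_i(w)$ by $(L\lambda^2/C_1)f_i(w/\lambda)$ with $\lambda^2=\Delta/(Lt)$. Assumptions 1 and 2 hold, since $\|\nabla f_i(0)\|=\|\nabla f(0)\|\le\sqrt{2L\Delta}$. The gradient threshold becomes $c\sqrt{L\Delta/H}$. $\square$

### D. Lower Bounds in Theorem 2

It suffices to treat each $t\le T$ with $\Omega_t>0$. Take $K=t+1$, $\ell=L-\mu$, and $x_{K+1}=v$. For a finite set $\mathcal P$ of vectors containing zero, define

$$\psi_{\mathcal P}(x)=\min_y\Big\{\max_{p\in\mathcal P}\langle p,y\rangle+\frac\ell2\|x-y\|^2\Big\}.$$

This Moreau envelope is convex, $\ell$-smooth, and nonnegative, and it vanishes at zero. Its optimality condition shows that

$$\nabla\psi_{\mathcal P}(x)=p\quad\text{if }p\in\mathcal P\text{ maximizes }\langle\,\cdot\,,x-p/\ell\rangle\text{ over }\mathcal P.\tag{10}$$

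*Parameters.* Let $\tilde q=q(1-1/(2K))$, so that $0.45\le\tilde q<q$ and $\tilde q^t\ge q^t/2$. Put

$$\xi_j=\tilde q^{\,j-1}\sqrt{(1-\tilde q)\Delta/\mu},\qquad F_j=\frac{\mu\xi_{j+1}}{1-\tilde q}.$$

Since $(1-q)^2=4q/(\kappa-1)$ and $\tilde q<q$,

$$F_{j-1}-F_j=\mu\xi_j,\qquad \xi_j-\xi_{j+1}>4F_j/\ell.\tag{11}$$

Let $s=\min\{1,\omega(\kappa-1)\}$. Thus $s\ge\Omega_t/4$ in (A), and $s=1$ in (R). Define

$$\zeta=\sqrt{(1+s/2)(1-\tilde q)}\le1,\qquad\rho=\frac{\xi_K}{\zeta},\qquad\lambda=\frac{s\mu\rho}{2\omega}.$$

Then $\rho\ge cq^t\sqrt{\Delta/\mu}$ and $\zeta F_{K-1}=\mu\rho+\omega\lambda$. Finally, let $r=s\rho/3$ in (A) and $r=\sqrt{\Omega_t}\,\rho/3$ in (R).

*Losses.* Convert each list member into a slope:

$$\begin{aligned}(u,u')&\mapsto2F_j(u,-u')&&\text{at levels }j\le K-2,\\(u,u')&\mapsto2F_{K-1}(u,-\zeta u')&&\text{at level }K-1,\\(u,G)&\mapsto(\lambda u,\mu rG)&&\text{at level }K.\end{aligned}$$

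Let $\mathcal P_{i,j}$ consist of zero and the slopes from $\mathcal L_{i,j}$. Set

$$f_i(w)=\frac\mu2\|w\|^2-F_0\langle u_1,x_1\rangle+\sum_{j\le K}\psi_{\mathcal P_{i,j}}(x_j,x_{j+1}).$$

The nonzero envelopes of one client act on disjoint blocks. So $f_i$ is $L$-smooth and $\mu$-strongly convex.

*The minimizer.* We claim that on regular draws, for large $d$,

$$w^*=(\xi_1u_1,\dots,\xi_{K-1}u_{K-1},\ \rho u_K,\ -r\bar g).$$

Let $p$ be a true slope, and let $x$ be the corresponding pair of blocks of this point. Every decoy slope has inner product $o(1)$ with $x-p/\ell$. To apply (10), it therefore suffices that $\langle p,x-p/\ell\rangle$ is bounded below by a positive number independent of $d$.

At levels $j<K$, this quantity is at least $2F_j(\xi_j-\xi_{j+1}-4F_j/\ell)$, using $\zeta\rho=\xi_K$ and $\zeta\le1$ at level $K-1$. It is positive by (11).

At level $K$, it equals

$$\lambda\rho-\frac{\lambda^2}\ell-\mu r^2\langle G_i,\bar g\rangle-\frac{\mu^2r^2\|G_i\|^2}\ell.$$

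In (A), substituting $G_i=\bar g/\omega$ bounds this below by

$$\frac\mu\omega\Big(\frac{s\rho^2}4-\frac{2r^2}s\Big)-o(1)=\frac{\mu s\rho^2}{36\omega}-o(1).$$

In (R), we have $\lambda=\mu\rho$, $\langle G_i,\bar g\rangle=2+o(1)$, and $\|G_i\|^2\le4+2/\nu+o(1)$. With $\kappa\ge16$, the lower bound is

$$\mu\Big(\frac{14\rho^2}{15}-\frac{22r^2}{5\Omega_t}\Big)-o(1)=\frac{4\mu\rho^2}9-o(1).$$

Every envelope thus has its true slope as its gradient. The blocks of $\nabla f$ at the claimed point are

$$(\mu\xi_j-F_{j-1}+F_j)u_j\ \ (j<K),\qquad(\mu\rho-\zeta F_{K-1}+\omega\lambda)u_K,\qquad-\mu r\bar g+\frac{\mu r}N\sum_iG_i.$$

All of them vanish, which proves the claim.

*Conclusion.* We have $f(0)=0$ and $f(w^*)\ge-F_0\xi_1=-\Delta$. All clients have the same gradient at zero, so Assumption 2 holds. By Lemma 2, with probability at least $1/4-o(1)$, the draw is regular and

$$\|\hat w-w^*\|\ge\|\hat v+r\bar g\|\ge r/2.$$

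This is at least $c\,\Omega_tq^t\sqrt{\Delta/\mu}$ in (A), and at least $c\sqrt{\Omega_t}\,q^t\sqrt{\Delta/\mu}$ in (R). $\square$

## References

[1] Z. Zuo, Y. Zeng, J. P. Y. Cheung, B. Li, and T. Zhang, "FedALL: Minimizing variance of partial participation in federated learning," *IEEE Internet Things J.*, 2026, doi: 10.1109/JIOT.2026.3698499.

[2] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," in *Proc. NeurIPS*, 2021.

[3] D. Jhunjhunwala, P. Sharma, A. Nagarkatti, and G. Joshi, "FedVARP: Tackling the variance due to partial client participation in federated learning," in *Proc. UAI*, 2022.

[4] H. Zhang et al., "FedSteer: Taming extreme gradient staleness in federated learning with corrective projections and caching," 2026, *arXiv:2606.10124*.

[5] Y. Ruan, X. Zhang, S.-C. Liang, and C. Joe-Wong, "Towards flexible device participation in federated learning," in *Proc. AISTATS*, 2021.

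[6] H. Yang, X. Zhang, P. Khanduri, and J. Liu, "Anarchic federated learning," in *Proc. ICML*, 2022.

[7] L. Su, M. Xiang, J. Xu, and P. Yang, "Federated learning in the presence of adversarial client unavailability," 2023, *arXiv:2305.19971*.

[8] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," in *Proc. ICML*, 2017.

[9] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *Proc. NeurIPS*, 2018.

[10] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," in *Proc. NeurIPS*, 2020.

[11] Y. Sun, Y. Mao, and J. Zhang, "MimiC: Combating client dropouts in federated learning by mimicking central updates," *IEEE Trans. Mobile Comput.*, vol. 23, 2024.

[12] J. M. Robins, A. Rotnitzky, and L. P. Zhao, "Analysis of semiparametric regression models for repeated outcomes in the presence of missing data," *J. Amer. Statist. Assoc.*, vol. 90, 1995.

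[13] C. Dwork et al., "The reusable holdout: Preserving validity in adaptive data analysis," *Science*, vol. 349, 2015.

[14] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[15] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, "Towards optimal communication complexity in distributed non-convex optimization," in *Proc. NeurIPS*, 2022.

[16] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, 1993.

[17] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, 2004.

[18] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, 2015.

[19] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

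[20] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," 2026, *arXiv:2609.00045*.

[21] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[22] R. Kaas and J. M. Buhrman, "Mean, median and mode in binomial distributions," *Statist. Neerlandica*, vol. 34, 1980.
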